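\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\spara}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Greedy Guarantee\\ for Maximizing Opinions by Viral Marketing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A marketing campaign that spreads through a social network shifts the opinions
of the users it reaches. Tu and Neumann modelled this process and showed that a
greedy algorithm finds, with high probability, a seed set that is a
$(1-1/e-\varepsilon)$-approximation for the sum of opinions. Their proof, like
the standard proofs for influence maximization, shows that a random sample
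estimates the value of every seed set accurately. We give a proof that estimates
nothing. It compares the bad seed sets directly with an optimal one, through a
potential in which neither the sample size nor the optimal value appears. The
analysis of this potential takes a few lines and uses only the inequalities of
Bernoulli and Markov. The proof also gives the sample bound of Tu and Neumann in
expectation, and a worst-case running time that is near-linear for a fixed
number of seeds.
\end{abstract}

\section{Introduction}

Users of a social network are influenced both by their neighbors and by the
content that reaches them. The spread--acknowledge model of Tu and
Neumann~\cite{tu} captures both effects: a cascade starts at $k$~seed nodes and
changes innate opinions, while expressed opinions follow the Friedkin--Johnsen
dynamics~\cite{fj}. Their main theorem~\cite[Thm.~5.4]{tu} says that, for
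marketing campaigns, a greedy algorithm approximates the largest expected sum of
opinions within a factor of $1-1/e-\varepsilon$ with high probability.

The objective is a coverage function, so the factor $1-1/e$ comes from the
classical greedy argument. The difficulty is that the algorithm sees this
function only through random samples. The usual remedy is to estimate the value
of every seed set up to an error of order $\varepsilon\,\OPT$. This calls for an
upper and a lower tail bound, and for a number of samples that depends on the
unknown optimum $\OPT$. A crude lower bound on $\OPT$ makes the algorithm slow.
A bound learned from the samples needs a second analysis, and it makes the
sample size random.

However, the theorem asks for a good seed set and not for its value. This
suggests two questions:
\begin{enumerate}
\item \emph{Can the theorem be proved without estimating the value of any seed set?}
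\item \emph{Can such a proof keep the efficiency of the original algorithm?}
\end{enumerate}

\spara{Our contributions.}
We show that both are possible. Our contribution is
Lemma~\ref{lem:compare}, which replaces the whole statistical part of the proof.
It says that a seed set is good, with high probability, if it covers many
samples and at least a $(1-1/e)$-fraction of the number covered by an optimal
set. To prove it, we give each bad set a weight that grows when the set covers a
sample and shrinks when the optimal set does. The total weight does not grow in
expectation, so Markov's inequality applies whenever the sampling stops.

The remaining steps are known, and we prove them for completeness. They are the
reduction to coverage and the greedy recursion, which we use in the form given
by Nguyen et al.~\cite{bca}. All proofs are in Appendix~\ref{sec:proofs}.

\section{Related work}

Greedy maximization of submodular functions was analyzed by Nemhauser et
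al.~\cite{nwf}. Kempe et al.~\cite{kkt} applied it to cascades by fixing the
randomness of all edges in advance. Reverse reachable sets are due to Borgs et
al.~\cite{borgs}, and Nguyen, Dinh and Thai~\cite{bct} sample their roots in
proportion to node weights. We use all of these ideas.

Three earlier arguments are the natural points of comparison. The first is that
of Tu and Neumann~\cite{tu}, which follows the IMM algorithm of Tang et
al.~\cite{imm}. It derives two tail bounds from a martingale inequality and a
variance calculation, proves uniform accuracy for a given sample size (their
Lemma~5.3), and analyzes a sequence of tests that bound $\OPT$ from below (their
Lemma~5.7). Chen~\cite{chen} observed that IMM applies a bound for a fixed sample
size to a random one, and gave two repairs. The same caveat applies
to~\cite{tu}. None of these steps occurs in our proof.

The second is the folklore argument with a fixed sample size;
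see~\cite[Thm.~3.7]{zhang} for a recent account. It is the shortest earlier route
that we know. Besides the reduction and the greedy recursion, it uses a lower
bound on $\OPT$, a two-sided Chernoff bound, a union bound, and a passage from
true values to estimates and back. Lemma~\ref{lem:compare} replaces these four
steps, and its proof is about as long as that of one tail of the Chernoff bound.
Moreover, with the trivial lower bound on $\OPT$, the folklore argument loses a
factor of $n/k$ in the running time on graphs with $n$~nodes.

The third, and the closest, is the bounded coverage algorithm of Nguyen et
al.~\cite{bca}. Our Algorithm~\ref{alg:greedy} is their algorithm, and our
Lemma~\ref{lem:greedy} is essentially their Lemmas~2 and~3. To pass from the
sample to the true objective, they confine the number of samples to an interval
by concentration inequalities, cut this interval into geometrically growing
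pieces, and treat each piece (their Lemmas~6 and~7). Our correctness proof does
not need to locate the number of samples.

Our potential is a non-negative supermartingale in the tradition of
Ville~\cite{ville}. It is an exponential moment of the kind that underlies
Chernoff bounds, and summing over seed sets does the work of a union bound.
Placing the difference between a candidate and the optimum in the exponent is
familiar from learning theory~\cite{erven}, and stopping after a prescribed
number of successes is familiar from Dagum et al.~\cite{dagum}. We are not aware
of an earlier analysis of reverse reachable sets by such a potential.

Recently, Seddighin~\cite{seddighin} and Zhang~\cite{zhang} removed the factor
$k$ from the running time of influence maximization by truncating the reverse
searches. We do not pursue this speedup.

\section{Preliminaries}

We consider an undirected graph $G=(V,E)$ with $n\ge2$ nodes, $m$~edges and
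positive edge weights. We write $\deg(u)$ for the number of neighbors of~$u$,
$W$ for the weighted adjacency matrix, $D$ for the diagonal matrix of its row
sums, and $L=D-W$. Running times count arithmetic operations and draws of
uniform random numbers at unit cost.

\spara{Friedkin--Johnsen (FJ) model.}
Given innate opinions $s\in[0,1]^n$, one round of the model updates the
expressed opinions $z\in[0,1]^n$ by
\begin{equation}\label{eq:fj}
  z\gets(D+I)^{-1}(Wz+s).
\end{equation}

\spara{Inequalities.}
Markov's inequality states that $\Pr[Z\ge a]\le\Exp[Z]/a$ for $Z\ge0$ and $a>0$.
Bernoulli's inequality states that
\begin{equation}\label{eq:bernoulli}
  (1+x)^r\le1+rx\qquad\text{for }x>-1\text{ and }0\le r\le1.
\end{equation}

\section{Modelling the Sum of Opinions as Coverage}

We recall the model of~\cite{tu} in Sec.~\ref{sec:model} and turn its objective
into a coverage probability in Sec.~\ref{sec:coverage}.

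\subsection{The spread--acknowledge model}\label{sec:model}

The model has a probability $p_{uv}$ for every arc $(u,v)$, i.e., for every
ordered pair of neighbors, and two parameters $\delta\in(0,1]$ and $\eta>0$.
Each node is in one of four ordered states,
\[
  \textit{inactive}<\textit{ignore}<\textit{acknowledge}<\textit{spread}.
\]
The nodes of a seed set $S$ start in state \emph{spread}, and the others are
\emph{inactive}.

\spara{Information spreading.}
In the round after a node $u$ enters \emph{spread}, it exposes each neighbor $v$
to the content once, with fresh randomness. If $v$ is in state \emph{inactive}
or \emph{ignore}, it moves to
\begin{equation}\label{eq:labels}
  \textit{spread},\ \textit{acknowledge},\ \textit{ignore}
  \quad\text{with probabilities}\quad
  \delta p_{uv},\ \ (1-\delta)p_{uv},\ \ 1-p_{uv}.
\end{equation}
If $v$ is in state \emph{acknowledge}, it moves to \emph{spread} with
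probability $\delta p_{uv}$. There are no other transitions.

\spara{Adjusting opinions.}
In a marketing campaign, a node $v$ raises its innate opinion by
$\Delta_v=\min\{\eta,1-s_v\}$ the first time it is in state \emph{acknowledge}
or \emph{spread}. This includes the seeds, as in~\cite[App.~C]{tu}. The step
$\eta$ is called $\varepsilon$ in~\cite{tu}; we keep it separate from the
accuracy. Every round also applies~\eqref{eq:fj} with the current innate
opinions.

We write $s$ for the initial innate opinions, $\hat s$ for the final ones, and
$\hat z$ for the limit of the expressed opinions. The \emph{gain} of $S$ is
\[
  f(S)=\Exp[\one^\top\hat z]-\one^\top s .
\]

\subsection{Equivalence with a coverage problem}\label{sec:coverage}

Label each arc independently with a state drawn according
to~\eqref{eq:labels}. Call a path \emph{live} if all its arcs are labelled
\emph{spread}, except that the last one may be labelled \emph{acknowledge}. Let
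$R_v$ consist of $v$ and all nodes with a live path to~$v$.

Let $\Gamma=\sum_v\Delta_v$. We assume $\Gamma>0$, since otherwise no innate
opinion can change and all seed sets are optimal. A \emph{random reverse
reachable set (RR-set)} is the set $R=R_v$ for a root $v$ that is chosen with
probability $\Delta_v/\Gamma$, independently of the labels. We say that $S$
\emph{covers} $R$ if $S\cap R\ne\emptyset$.

\begin{lemma}\label{lem:coverage}
  For every $S\subseteq V$, the limit $\hat z$ exists and
  $f(S)=\Gamma\cdot\Pr[S\text{ covers }R]$.
\end{lemma}

\section{Algorithms}

We state our comparison lemma in Sec.~\ref{sec:compare}, derive the theorem in
Sec.~\ref{sec:main}, and discuss other stopping rules in Sec.~\ref{sec:other}.

Let $\alpha=1-1/e$. Fix a budget $k\in\{1,\dots,n\}$, an accuracy
$\varepsilon\in(0,\alpha)$ and a confidence parameter $\ell>0$; for
$\varepsilon\ge\alpha$ there is nothing to prove. Fix a set $S^*$ that maximizes
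$f$ among the sets of at most $k$ nodes, and let $\OPT=f(S^*)$. The algorithm
uses a single threshold,
\[
  \Lambda=\left\lceil\frac{e}{\varepsilon^2}\,
  \log_2\!\left(n^\ell\binom nk\right)\right\rceil .
\]
At any moment, $C(B)$ denotes the number of RR-sets drawn so far that are
covered by $B$, counted with multiplicity. We put
$C(v\mid S)=C(S\cup\{v\})-C(S)$.

\subsection{Comparing seed sets with the optimum}\label{sec:compare}

Call a set $B$ of $k$ nodes \emph{bad} if $f(B)<(\alpha-\varepsilon)\OPT$. The
next lemma says that bad sets fall behind on the sample, no matter how we decide
to stop.

\begin{lemma}\label{lem:compare}
  Suppose that a procedure draws independent random RR-sets one at a time,
  decides from the past draws whether to continue, and makes a bounded number of
  draws. With probability at least $1-n^{-\ell}$, when it stops, every bad set
  $B$ satisfies
  \[
    C(B)<\alpha\max\{\Lambda,\,C(S^*)\}.
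  \]
\end{lemma}

The proof applies Markov's inequality to
$\sum_{B\text{ bad}}(1+\varepsilon)^{C(B)-\beta C(S^*)}$, where $\beta$ is
slightly smaller than~$\alpha$. The expected change of each term is controlled
by the sign of $f(B)-(\alpha-\varepsilon)\OPT$, and this sign is given by the
definition of a bad set. For this reason the size of $\OPT$ plays no role.

\subsection{Maximizing the sum of opinions}\label{sec:main}

We can now state the theorem of Tu and Neumann, with explicit bounds.

\begin{theorem}\label{thm:main}
  With probability at least $1-n^{-\ell}$, the greedy
  Algorithm~\ref{alg:greedy} returns a set $S$ of $k$ nodes with
  \[
    f(S)\ge(1-1/e-\varepsilon)\,\OPT .
  \]
  It draws at most $\Lambda\Gamma/\OPT$ RR-sets in expectation, and it always
  runs in time $O\big((k+\ell)(n+m)\varepsilon^{-2}\log n\big)$.
\end{theorem}

As in~\cite{tu}, the guarantee is for the gain. Since $\one^\top s\ge0$, it
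implies the same ratio for the sum $\Exp[\one^\top\hat z]$ itself.

\begin{algorithm}[t]
\caption{Greedy with bounded coverage (Nguyen et al.~\cite{bca})}
\label{alg:greedy}
$S\gets\emptyset$; start with no RR-sets\;
\For{$i=1,\dots,k$}{
  \lWhile{$C(S)+k\max_{v\notin S}C(v\mid S)<\Lambda$}{draw a new random RR-set}
  add to $S$ a node $v\notin S$ that maximizes $C(v\mid S)$\;
}
\Return{$S$}\;
\end{algorithm}

Algorithm~\ref{alg:greedy} aims at a coverage of $\Lambda$. It samples only
while no node closes a $1/k$-fraction of the remaining gap. This gives the
following deterministic guarantee.

\begin{lemma}[Nguyen et al.~\cite{bca}]\label{lem:greedy}
  Algorithm~\ref{alg:greedy} stops after at most $n\Lambda$ draws. At that point
  $C(S)\ge\alpha\Lambda$, and $C(B)\le\Lambda$ for every set $B$ of at most $k$
  nodes.
\end{lemma}

Thus the output never satisfies the inequality of Lemma~\ref{lem:compare}, and so
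it is unlikely to be bad.

\spara{Number of samples.}
The analysis in~\cite[Lemma~5.3]{tu} requires at least $\lambda/\OPT$ RR-sets,
where
\[
  \lambda=\frac{8n\max_v\Delta_v}{\varepsilon^2}
  \Big(1+\frac\varepsilon3\Big)\ln\!\left(2n^\ell\binom nk\right).
\]
Since $\Gamma\le n\max_v\Delta_v$ and $e/\ln2<4$, we have
$\Lambda\Gamma\le\lambda/2$. Hence the shorter proof does not cost more samples
in expectation.

\subsection{Other stopping rules}\label{sec:other}

Lemma~\ref{lem:compare} also applies when all sampling precedes the greedy
selection. On a fixed sample, $k$ greedy steps give
$C(S)\ge\alpha C(S^*)$~\cite{nwf}. So every bounded stopping rule that ensures
$C(S)\ge\alpha\Lambda$ has the approximation guarantee of
Theorem~\ref{thm:main}.

For example, one may sample until some node lies in $\Lambda$ RR-sets, a rule
described by Sadeh et al.~\cite{sadeh}. Then the first greedy step already covers
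$\Lambda$ sets. One may also use a work budget, as Borgs et al.~\cite{borgs} do,
and stop once $\sum_u(1+\deg(u))\,C(\{u\})\ge\Lambda(n+2m)$. By averaging, some
node then lies in at least $\Lambda$ RR-sets.

\section{Conclusions}

We proved the greedy guarantee for the sum of opinions from a coverage identity,
the greedy recursion and one application of Markov's inequality. Comparing seed
sets with the optimum, instead of estimating them, removes the tail bounds, the
lower bound on $\OPT$ and the need to control the sample size.

Lemmas~\ref{lem:compare} and~\ref{lem:greedy} hold for any distribution over
non-empty subsets of $V$, so they apply to other cascade models with RR-sets.
The reduction does need $\Delta_v\ge0$. Like the original theorem, our result
therefore does not cover polarizing campaigns, in which opinions can decrease.

\appendix

\section{Omitted Proofs}\label{sec:proofs}

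\subsection{Proof of Lemma~\ref{lem:coverage}}

Each node enters \emph{spread} at most once, so the innate opinions equal
$\hat s$ after finitely many rounds. From then on, \eqref{eq:fj} is a fixed
contraction in the maximum norm, because $(D+I)^{-1}W$ is non-negative with row
sums below~$1$. Hence $\hat z$ exists and $(I+L)\hat z=\hat s$. As
$\one^\top L=0$, we get $\one^\top\hat z=\one^\top\hat s$.

Each arc carries at most one exposure. We may therefore draw all labels first,
and let an exposure along $(u,v)$ replace the state of $v$ by the maximum of
that state and the label of $(u,v)$. This reproduces the transitions of
Sec.~\ref{sec:model}. A node then ends in \emph{spread} exactly when it is
reachable from $S$ along arcs labelled \emph{spread}. So $v$ ends in
\emph{acknowledge} or \emph{spread} exactly when $S$ covers $R_v$, and
\[
  f(S)=\Exp[\one^\top(\hat s-s)]
  =\sum_v\Delta_v\Pr[S\text{ covers }R_v]
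  =\Gamma\cdot\Pr[S\text{ covers }R]. \tag*{$\square$}
\]

\subsection{Proof of Lemma~\ref{lem:compare}}

Let $\rho=\alpha-\varepsilon$ and
$\beta=(1+\varepsilon)\rho=\alpha-\varepsilon/e-\varepsilon^2$, so that
$0<\beta<1$. Consider the potential
\[
  \Phi=\sum_{B\text{ bad}}(1+\varepsilon)^{C(B)-\beta C(S^*)},
\]
which is at most $\binom nk$ before the first draw.

Fix a bad set $B$, and let $X,Y\in\{0,1\}$ indicate whether $B$ and $S^*$,
respectively, cover the next RR-set. By~\eqref{eq:bernoulli}, this draw
multiplies the term of $B$ by
\[
  (1+\varepsilon)^{X-\beta Y}
  =(1+\varepsilon X)\Big(1-\frac{\varepsilon}{1+\varepsilon}\Big)^{\beta Y}
  \le(1+\varepsilon X)(1-\varepsilon\rho Y)
  \le1+\varepsilon(X-\rho Y).
\]
Given the past, $X-\rho Y$ has mean $(f(B)-\rho\,\OPT)/\Gamma<0$ by
Lemma~\ref{lem:coverage}. So a draw does not increase $\Phi$ in conditional
expectation. Keep $\Phi$ constant once the procedure has stopped. Since the
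number of draws is bounded, induction gives $\Exp[\Phi]\le\binom nk$ at the end.

Now let $M=\max\{\Lambda,C(S^*)\}$ at the end, and suppose that some bad set has
$C(B)\ge\alpha M$. Its exponent is then at least
$(\alpha-\beta)M\ge\varepsilon\Lambda/e$. Since
$1+\varepsilon\ge2^\varepsilon$ by~\eqref{eq:bernoulli},
\[
  \Phi\ge2^{\varepsilon^2\Lambda/e}\ge n^\ell\binom nk .
\]
By Markov's inequality, this has probability at most $n^{-\ell}$. \qed

\subsection{Proof of Lemma~\ref{lem:greedy}}

Let $|B|\le k$. An RR-set covered by $B$ is either covered by $S$ or counted in
$C(v\mid S)$ for some $v\in B\setminus S$. Just before any draw we thus have
\[
  C(B)\le C(S)+k\max_{v\notin S}C(v\mid S)<\Lambda .
\]
As $\Lambda$ is an integer, $C(B)\le\Lambda$ holds throughout. In particular,
each node lies in at most $\Lambda$ RR-sets. These sets are non-empty, so there
are at most $n\Lambda$ draws.

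When a node $v$ is added, $C(v\mid S)\ge(\Lambda-C(S))/k$. So each addition
shrinks the gap $\Lambda-C(S)$ to at most $1-1/k$ times its value, and draws
never enlarge it. The final gap is at most $(1-1/k)^k\Lambda\le\Lambda/e$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Approximation.}
By Lemma~\ref{lem:greedy}, the number of draws is bounded and the output
satisfies $C(S)\ge\alpha\Lambda=\alpha\max\{\Lambda,C(S^*)\}$. By
Lemma~\ref{lem:compare}, it is bad with probability at most $n^{-\ell}$.

\emph{Number of samples.}
Let $T$ be the number of draws. Given that the $t$-th draw takes place, $S^*$
covers it with probability $\OPT/\Gamma$. Hence
\[
  \Lambda\ge\Exp[C(S^*)]
  =\sum_{t\ge1}\Pr[T\ge t]\,\frac{\OPT}{\Gamma}
  =\Exp[T]\,\frac{\OPT}{\Gamma}.
\]

\emph{Running time.}
The alias method~\cite{vose} draws a root $v$ in constant time after $O(n)$
preprocessing. We find $R_v$ by a backward search that draws labels when it
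meets them. It follows arcs labelled \emph{spread}, and also arcs into $v$
labelled \emph{acknowledge}. This costs $O(\sum_{u\in R_v}(1+\deg(u)))$. Each
node lies in at most $\Lambda$ RR-sets, so all searches together cost
$O(\Lambda(n+m))$.

We store $C(S)$, the counters $C(v\mid S)$, and for each node the list of
RR-sets that contain it. To maintain them, we scan an RR-set once when it is
drawn and once when it becomes covered. The largest counter is updated with each
increment, and recomputed in time $O(n)$ after each of the $k$ selections. The
total time is
$O(\Lambda(n+m)+kn)=O\big((k+\ell)(n+m)\varepsilon^{-2}\log n\big)$. \qed

\end{document}
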